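# Extensively Doped Fermionic Circuits are Learnable in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fermionic Gaussian circuits on $n$ modes doped with $t$ local non-Gaussian gates can be learned in time $\mathrm{poly}(n,2^t)$. In the worst case, cryptography rules out efficient learning much beyond $t=O(\log n)$.

We show that the hard instances are unstable. Take any circuit with $t\le n/2$ gates such as SWAP or controlled-$Z$, interleaved with arbitrary Gaussian layers, and perturb each layer at random by an amount $\sigma$. In time $\mathrm{poly}(n,1/\sigma,1/\varepsilon)$, our algorithm returns, with high probability, a circuit with $t$ non-Gaussian gates that is $\varepsilon$-close to the perturbed circuit in diamond distance. For $t\le n/4$ it also learns a preparation circuit from copies of the output state alone. The number of gates is exponentially larger than previously possible, and the circuits covered are deep and universal for quantum computation. Both results extend to randomly perturbed gates of any constant size.

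For unitaries we also give a deterministic criterion. Each two-mode gate moves at most four singular values of the correlation matrix away from $1$. Every circuit that attains this bound with an inverse-polynomial gap is learnable in polynomial time.

## 1 Introduction

A basic goal of quantum learning theory is to recover a circuit for an unknown state or process from experiments on it. For general circuits this is intractable under standard cryptographic assumptions [ZLK+24]. Most families for which it is known to be possible are either shallow or close to a classically simulable class; see [GL25] for a recent account.

Fermionic Gaussian circuits, or matchgate circuits, form one such simulable class. They describe non-interacting fermions and can be learned from two-point correlations [ODMZ22]. Adding one kind of interacting gate, such as SWAP, makes them universal [JM08]. The number $t$ of interacting gates therefore interpolates between a learnable model and an unlearnable one, and one would like to know where learnability ends.

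Mele and Herasymenko learn $t$-doped states in time $\mathrm{poly}(n,2^t)$ [MH25]. Iyer achieves the same for $t$-doped unitaries in diamond distance [Iye25], and Austin, Morales and Gorshkov treat constant $t$ [AMG25]. These algorithms compress the interactions onto $O(t)$ modes and apply brute-force tomography there, so their output may contain exponentially many gates. Cryptographic lower bounds [MH25] prevent a substantial improvement in the worst case. They leave open whether difficult circuits are the rule or the exception.

Two recent lines of work go beyond logarithmic doping when there is a hidden product structure. Heo, Shin and Oh [HSO26] and Amidi, Asadian and Moosavian [AAM26] learn certain products of magic states after a single Gaussian unitary. In the Clifford setting, Aguilar, Jerbi, Eisert and Bittel [AJEB26] learn circuits with up to $2n$ $T$ gates whose Pauli axes are independent. The Choi state of such a circuit is a Clifford unitary applied to a product state.

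We treat fermionic circuits in which linearly many interacting gates act one after another. We show that an inverse-polynomial random perturbation makes any such circuit learnable.

### 1.1 Main Results

Fix an even constant $\kappa\ge2$. A *$t$-doped circuit* on $n$ modes is a product
$$U=G_tK_tG_{t-1}\cdots G_1K_1G_0. \tag{1}$$
The *layers* $G_j$ are parity-preserving Gaussian unitaries, specified by matrices $Q_j\in\mathrm{SO}(2n)$. The *gates* $K_j$ are parity-preserving unitaries on the first $\kappa$ modes. Their position is immaterial because permutations of modes are Gaussian. A gate on an odd number of modes is treated as a gate on one more mode.

The main case is $\kappa=2$. Every two-mode gate is a Gaussian unitary times $e^{i\theta\gamma_1\gamma_2\gamma_3\gamma_4}$, and we call $|\sin2\theta|$ its *strength*. SWAP and controlled-$Z$ have strength $1$.

#### Smoothed Learning

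We use smoothed analysis in the sense of Spielman and Teng [ST04]. Let $\mathrm d$ be geodesic distance for the Frobenius metric on a compact connected matrix group, and let $0<\sigma\le1$. A random element $X$ is *$\sigma$-smooth* if, for every fixed $g$, both $gX$ and $Xg$ are within total variation distance $\mathrm d(g,I)/\sigma$ of $X$.

A Haar-random element is $1$-smooth. The uniform distribution on a ball of radius $r\le 1$ around any point is $(r/\dim)$-smooth, by Bishop–Gromov volume comparison.

**Theorem 1.1.** *Let $U$ be a $t$-doped circuit whose layers and gates are independent and $\sigma$-smooth. If $\kappa=2$, the gates may instead be arbitrary fixed gates of strength at least $\sigma$. There are algorithms running in time $\mathrm{poly}(n,1/\sigma,1/\varepsilon,1/\delta)$ that do the following with probability at least $1-\delta$ over the circuit and their own execution.*

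1. *If $t\le n/\kappa$: given queries to $U$, output a $t$-doped circuit within diamond distance $\varepsilon$ of $U$.*
2. *If $t\le n/(2\kappa)$: given copies of $U|0^n\rangle$, output a $t$-doped circuit that prepares this state to trace distance $\varepsilon$.*

The learner is given $t$ and $\sigma$, but neither the gates nor the centers of the distributions. It measures one copy at a time and never queries $U^\dagger$. The two ranges of $t$ extend to exactly the point at which the compression lemmas of [Iye25, MH25] run out of modes.

Every polynomial-size quantum circuit can be encoded as a doped circuit with $t\le n/4$, and a sufficiently small inverse-polynomial perturbation barely changes its output. The family in Theorem 1.1 is therefore universal. This is consistent with cryptography, because the learner makes enough queries to resolve the perturbation. That cost cannot be avoided.

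**Proposition 1.2.** *Suppose that, for controlled-$Z$ gates and small constants $\varepsilon,\delta$, the time in Theorem 1.1(1) could be reduced to $\mathrm{poly}(n)\,\sigma^{-a}$ for some $a<1$. Then all polynomial-size quantum circuits could be learned to small constant error in polynomial time.*

The conclusion is incompatible with quantum-secure pseudorandom functions (cf. [ZLK+24]).

#### Learning from a Spectral Gap

The correlation matrix of $U$ is $M_{ab}=2^{-n}\mathrm{tr}(\gamma_aU\gamma_bU^\dagger)$. Iyer's algorithm is efficient when few singular values of $M$ differ from $1$. Ours is efficient when as many differ from $1$ as the gate count allows.

**Theorem 1.3.** *Let $U$ be any $t$-doped circuit with $\kappa=2$, and suppose that $4t$ singular values of its correlation matrix are at most $1-\Delta$. Given $t$, $\Delta$ and queries to $U$, one can output a $t$-doped circuit within diamond distance $\varepsilon$ of $U$, with probability at least $1-\delta$, in time $\mathrm{poly}(n,1/\Delta,1/\varepsilon,\log(1/\delta))$.*

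Under this hypothesis $t$ is the minimum number of two-mode gates needed to implement $U$.

### 1.2 Technical Overview

Commuting the layers past the gates puts the output state, or the Choi state, in the form $\psi=R_t\cdots R_1\phi$. Here $\phi$ is Gaussian, and $R_j$ is supported on a $2\kappa$-dimensional space $V_j$ of Majorana operators. After smoothing, these spaces are linearly independent, which is the analogue of the hypothesis in [AJEB26]. They need not be close to orthogonal, and the gates do not commute.

Independence makes every internal wire accessible from outside. A Majorana operator applied to $\psi$ slides past each gate to whose support it is orthogonal. An annihilator of $\phi$ slides in from the other side in the same way. Combining the two, we obtain for each gate a *block* $W_j$ of complex linear combinations of Majorana operators that act on that gate alone. A related effect appears in [ABN24], where perturbing the tensor network of a circuit makes it injective.

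Different blocks anticommute, so $\psi$ is algebraically a product state. However, the blocks are generally not closed under adjoints, and measured expectation values do not factor across them. We proceed in three stages.

1. **Compute a functional that does factor.** As in Hamiltonian learning from an eigenstate [QR19], correlators reveal the low-degree operators that annihilate $\psi$. We find a functional that vanishes on these operators and is invariant under reversing products of Majorana operators. This is a convex program, and we prove that its solution factors across the blocks.
2. **Find the blocks.** The quartic part of the functional is a direct sum of alternating forms. We split it by the centroid method from the theory of multilinear forms [Har75]. Related ideas appear in [Kay12] and, for orthogonal blocks, in [AAM26].
3. **Recover all gates at once.** Peeling off one gate at a time could amplify errors exponentially. We show that an arbitrary choice of a suitable subspace in each block corresponds to an exact circuit for $\psi$. All supports and gates of that circuit can be read off in parallel, and their order follows from a topological sort.

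### 1.3 Open Questions

Our argument stops when the supports can no longer be independent. Random doped circuits approach $2$-designs after a near-linear number of gates [BST+26], which leaves a narrow window.

**Question.** Are doped circuits with Haar-random layers efficiently learnable for $t=Cn$, for every constant $C$?

Our algorithm uses correlators of order up to $32\kappa$, and we have not optimized the degree of its running time.

**Question.** Is there an algorithm with a practical running time for two-mode gates?

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a coefficient vector, and $\|\cdot\|$ for the operator norm or the norm of a state. The normalized trace is $\tau$, and $\|A\|_2^2=\tau(A^\dagger A)$. Throughout, $k=2\kappa$, so $4\mid k$. Implicit constants depend only on $\kappa$.

### 2.1 Fermions

Let $\gamma_1,\dots,\gamma_{2m}$ be the Majorana operators of $m$ modes; see [Bra05] for background. For $w\in\mathbb C^{2m}$ put $\gamma(w)=\sum_aw_a\gamma_a$. With the *bilinear* form $w\cdot w'=\sum_aw_aw'_a$, we have
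$$\{\gamma(w),\gamma(w')\}=2\,w\cdot w',\qquad\gamma(w)^\dagger=\gamma(\bar w),\qquad\|\gamma(w)\|\le\sqrt2\,|w|.$$
The symbol $\perp$ always refers to this bilinear form. We write $V^{\mathbb C}$ for the complexification of a real subspace $V$.

Let $\mathrm{Cl}(V)$ be the complex unital algebra generated by $\gamma(V)$. If $V$ is even-dimensional and the form is nondegenerate on it, this is the Clifford algebra of $V$, a full matrix algebra. Let $\alpha$ be the automorphism that negates every $\gamma(w)$. Let $A\mapsto A^{\mathrm{rev}}$ be the linear anti-automorphism that fixes every $\gamma(w)$. An operator is *even* or *odd* if $\alpha(A)=A$ or $-A$, and *homogeneous* in either case. We repeatedly use
$$\gamma(w)A=\alpha(A)\gamma(w)\qquad\text{for }A\in\mathrm{Cl}(V),\ w\perp V. \tag{2}$$

A *Gaussian unitary* $G$ is a phase times a product of operators $\gamma(v)$ with $v$ a real unit vector. It determines $Q_G\in\mathrm O(2m)$ by $\gamma(Q_Gw)G=\alpha(G)\gamma(w)$. Every orthogonal matrix arises in this way, and $G\in\mathrm{Cl}(V)$ if $Q_G$ fixes $V^\perp$ pointwise. Up to a phase, $\|G-G'\|=O(m)\|Q_G-Q_{G'}\|$ [ODMZ22].

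A *Gaussian state* $\phi=G|0^m\rangle$ has an $m$-dimensional annihilator space $L=\{w:\gamma(w)\phi=0\}$. It satisfies $L=L^\perp$, and $\bar L$ is the Hermitian orthogonal complement of $L$.

**Choi states.** For a real even-dimensional $V$, regard $\mathrm{Cl}(V)$ as a Hilbert space with norm $\|\cdot\|_2$. For $x,y\in V^{\mathbb C}$ define
$$c(x,y)A=\gamma(y)A-\alpha(A)\gamma(x).$$
Then $c(x,y)^2=y\cdot y-x\cdot x$, which we call the *split form*. These operators generate all linear maps on $\mathrm{Cl}(V)$. They make it a system of $\dim V$ modes, in which $c(x,y)$ is the Majorana combination with coefficient vector $(ix,y)$.

For $V=\mathbb R^{2n}$, the unit vector $U\in\mathrm{Cl}(V)$ is the fermionic Choi state of $U$. It has $m=2n$ modes and costs one query to prepare. The Choi state of a Gaussian $G$ is Gaussian, with
$$L=\{(ix,Q_Gx):x\in\mathbb C^{2n}\}. \tag{3}$$

**The correlation spectrum.** For a state $\psi$, let $\Sigma$ be the matrix of the Hermitian form $w\mapsto\|\gamma(w)\psi\|^2$. Since $\Sigma+\bar\Sigma=2I$, its eigenvalues are $1\pm\lambda_a$, where $1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$. For the Choi state of an even $U$ and real $x,y$,
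$$\|c(x,y)U\|_2^2=|x|^2+|y|^2-2y^TMx,$$
and the $\lambda_a$ are the singular values of $M$.

### 2.2 Linear Algebra and Probability

The symbol $\mathfrak p$ denotes a bound that is polynomial in $m$ and in the inverses of the conditioning parameters in force. It may change from line to line.

Our algorithm estimates correlators to additive error $\eta$. An object is *recoverable* if it can be computed from these estimates in polynomial time with error at most $\mathfrak p\eta^{\Omega(1)}$, once $\eta\le1/\mathfrak p$. Subspaces are compared through their orthogonal projectors. When the algorithm makes a choice, such as a basis, we mean that its output is this close to *some* exact choice, which is then fixed. A constant number of such steps can be composed. Rounding errors are absorbed in $\eta$.

**Fact 2.1.** *Let $A$ be a recoverable matrix of known rank whose nonzero singular values lie in $[1/\mathfrak p,\mathfrak p]$.*

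*(a) Its kernel, range, pseudoinverse and polar factor are recoverable. So is an orthonormal basis of any recoverable subspace.*

*(b) If $A$ is real, symmetric and invertible, there is a recoverable real $C$ with $\|C\|,\|C^{-1}\|\le\mathfrak p$ such that $C^TAC$ is a diagonal sign matrix $I_\pm$.*

Part (a) is standard perturbation theory [SS90]. For (b), compute such a matrix $\hat C$ for the estimate of $A$. The nearby matrix $C=\hat C(I_\pm\hat C^TA\hat C)^{-1/2}$ then works exactly.

**Fact 2.2.** *(a) [CW01] If $p$ is a nonzero real polynomial of degree at most $d$ and $\xi$ is a standard Gaussian vector, then $\Pr[|p(\xi)|\le\lambda\|p\|_{L^2}]=O(d\lambda^{1/d})$.*

*(b) If $F$ is a fixed nonzero real-analytic function on a fixed compact connected Lie group, then $\{|F|\le\lambda\}$ has Haar measure $O(\lambda^{b})$ for some $b>0$.*

Part (b) is the standard sublevel estimate for analytic functions.

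## 3 The Structure of Independent Gates

### 3.1 Regular Gates

Let $V$ be real of dimension $k$, with orthonormal basis $v_1,\dots,v_k$. Put $\Gamma=\gamma(v_1)\cdots\gamma(v_k)$. Since $4\mid k$, we have $\Gamma=\Gamma^{\mathrm{rev}}=\Gamma^\dagger$, and $\alpha(A)=\Gamma A\Gamma$ on $\mathrm{Cl}(V)$. We use the classical invariant pairing of spinors [Che54]:
$$\beta(A,A')=\tau(\Gamma A^{\mathrm{rev}}A').$$
It pairs each monomial with its complement. It is symmetric and nondegenerate, vanishes on operators of opposite parity, and satisfies $|\beta(A,A')|\le\|A\|_2\|A'\|_2$. Using cyclicity of $\tau$, the identity $\tau\circ\alpha=\tau$, and $\Gamma\gamma(x)=-\gamma(x)\Gamma$, we get
$$\beta(c(u)A,A')=\beta(A,c(u)A')\qquad\text{for }u\in V^{\mathbb C}\oplus V^{\mathbb C}. \tag{4}$$

Write $c(u_1\wedge\dots\wedge u_d)$ for the antisymmetrized product of $c(u_1),\dots,c(u_d)$, and likewise for $\gamma$.

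**Definition 3.1.** For a homogeneous unitary $R\in\mathrm{Cl}(V)$, let
$$\Phi_R(u_1,u_2,u_3,u_4)=\beta\big(R,\,c(u_1\wedge u_2\wedge u_3\wedge u_4)R\big).$$
We call $R$ *$\mu$-regular* if $|\beta(R,R)|\ge\mu$ and $\Phi_R$, viewed as a bilinear form on $\Lambda^2(V^{\mathbb C}\oplus V^{\mathbb C})$, has least singular value at least $\mu$.

**Lemma 3.2.**

*(a) $\mu$-regularity is preserved by right multiplication by a Gaussian $H\in\mathrm{Cl}(V)$, and by conjugation by any Gaussian unitary.*

*(b) If $R$ is $\mu$-regular, then $\|c(u)R\|_2\ge\Omega(\mu)|u|$ for all $u$.*

*(c) The gate $e^{i\theta\Gamma}$ is $\Omega(\sin^22\theta)$-regular.*

*Proof.* (a) We have $c(x,y)(AH)=(c(Q_Hx,y)A)H$. Also $H\Gamma H^{\mathrm{rev}}$ is a phase times $\Gamma$, so $\beta(AH,A'H)$ is a fixed phase times $\beta(A,A')$. Conjugation by a Gaussian transports all the definitions along an isometry.

(b) Take a unit vector $u_2$ that is Hermitian-orthogonal to $u$. Regularity gives unit vectors $u_3,u_4$ with $|\Phi_R(u,u_2,u_3,u_4)|\ge\Omega(\mu)|u|$. With $X=c(u_2\wedge u_3\wedge u_4)$, the fourfold antisymmetrized product is $\frac12(c(u)X-Xc(u))$. By (4), the same value of $\Phi_R$ is $O(\|c(u)R\|_2)$.

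(c) Write $R=p+q\Gamma$ with $p=\cos\theta$ and $q=i\sin\theta$, so $\beta(R,R)=2pq$. Use the basis $\epsilon_a=\frac12(-v_a,v_a)$, $\iota_a=\frac12(v_a,v_a)$. The operators $c(\epsilon_a)$ and $c(\iota_a)$ insert and delete the factor $\gamma(v_a)$ in a monomial. Up to permuting arguments, the only nonzero values of $\Phi_R$ on this basis are therefore
$$\Phi_R(\epsilon_a,\iota_a,\epsilon_b,\iota_b)=pq/2\qquad(a\ne b)$$
and, when $k=4$, the values $\Phi_R(\epsilon_1,\dots,\epsilon_4)=p^2$ and $\Phi_R(\iota_1,\dots,\iota_4)=q^2$.

After permuting rows and columns, the matrix on $\Lambda^2$ splits into three kinds of blocks:

- one $k\times k$ block with zero diagonal and all other entries $pq/2$;
- $1\times1$ blocks $\pm pq/2$;
- when $k=4$, blocks $\begin{pmatrix}\pm p^2&\pm pq/2\\ \pm pq/2&\pm q^2\end{pmatrix}$, whose determinants have modulus at least $\frac34|pq|^2$.

All their singular values are $\Omega(|pq|^2)$. ∎

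### 3.2 Blocks

A *normal form* of an $m$-mode state is an expression
$$\psi=R_t\cdots R_1\phi,\qquad kt\le m.$$
Here $\phi$ is Gaussian with annihilator space $L$, and $R_j\in\mathrm{Cl}(V_j)$ is a homogeneous unitary, with $V_j$ real of dimension $k$. The form is *even* if every $R_j$ is even. Let $P_j$ be the orthogonal projector onto $V_j^{\mathbb C}$. Write $\psi_j=R_j\cdots R_1\phi$ and $R_{>j}=R_t\cdots R_{j+1}$.

Moving the layers in (1) to the right gives an even normal form of $U|0^n\rangle$, with $V_j=Q_t\cdots Q_j\mathbb R^k$. It also gives one of the Choi state, with the same $V_j$ placed in the output half $0\oplus\mathbb R^{2n}$.

**Definition 3.3.** The *independence* of a normal form is the largest $s$ such that
$$\Big|\ell+\sum_jz_j\Big|^2\ge s^2\sum_j|z_j|^2\qquad\text{for all }\ell\in L,\ z_j\in V_j^{\mathbb C}.$$

By duality, $s$ is the $kt$-th singular value of the map $T\ell=(P_1\ell,\dots,P_t\ell)$ on $L$. Unless stated otherwise, we assume in this section that $s>0$ and that all gates are $\mu$-regular. We take $\mathfrak p=\mathrm{poly}(m,1/s,1/\mu)$.

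Let $L_0=\ker T$. It has dimension $m-kt$ and annihilates $\psi$, by (2). Let $\mathbb W=(L_0+\bar L_0)^\perp$. This space has dimension $2kt$, is closed under conjugation, and contains every $V_j$. It is the space onto which [MH25, Iye25] compress. The map $T$ is bijective on $L_1=L\cap\mathbb W$, with inverse of norm $1/s$.

Define the *block* of gate $j$ by
$$W_j=\big\{w=z+\ell:\ z\in V_j^{\mathbb C},\ \ell\in L_1,\ \ \ell\perp V_i\text{ for }i<j,\ \ w\perp V_i\text{ for }i>j\big\}.$$
The decomposition $w=z+\ell$ is unique, and $|z|\le|w|/s$. Define $\pi_jw=(P_j\ell,P_jw)$.

**Lemma 3.4 (Insertion Lemma).**

*(a) The map $\pi_j:W_j\to V_j^{\mathbb C}\oplus V_j^{\mathbb C}$ is a bijection that carries the bilinear form to the split form, and $\|\pi_j\|,\|\pi_j^{-1}\|\le\mathfrak p$. Hence $\gamma(w)\mapsto c(\pi_jw)$ extends to an isomorphism $\pi_j:\mathrm{Cl}(W_j)\to\mathrm{End}(\mathrm{Cl}(V_j))$, which is bounded by $\mathfrak p$ in both directions.*

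*(b) We have $\mathbb W=W_1\oplus\dots\oplus W_t$, with $W_i\perp W_j$ for $i\ne j$. The associated projectors $E_j$ have norm at most $\mathfrak p$.*

*(c) For every even $r\in\mathrm{Cl}(W_j)$,*
$$r\psi=R_{>j}\,\big(\pi_j(r)R_j\big)\,\psi_{j-1}. \tag{5}$$

*(d) If the normal form is even, then (5) holds for all $r\in\mathrm{Cl}(W_j)$, and $\|r\psi\|$ is within a factor $\mathfrak p$ of $\|\pi_j(r)R_j\|_2$.*

*Proof.* (a) A preimage of $(x,y)$ must have $z=y-x$ and
$$P_i\ell=0\ \ (i<j),\qquad P_j\ell=x,\qquad P_i\ell=-P_iz\ \ (i>j). \tag{6}$$
These equations have a unique solution $\ell\in L_1$, and $|\ell|\le\sqrt{2t}\,|(x,y)|/s$. Since $\ell\cdot\ell=0$ and $(I-P_j)w=(I-P_j)\ell$, we have $w\cdot w=y\cdot y-x\cdot x$. The bounds on the algebra isomorphism follow by expanding in the constantly many monomials.

(b) Take $i<j$, $w=z+\ell\in W_i$ and $w'=z'+\ell'\in W_j$. Then
$$w\cdot w'=w\cdot z'+z\cdot\ell'+\ell\cdot\ell'=0.$$
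The blocks are thus nondegenerate and mutually perpendicular, and their dimensions sum to $2kt$. Let $f_a$ be the preimages under $\pi_j$ of the standard basis. Then $E_jw=\sum_a\pm(f_a\cdot w)f_a$, which gives the norm bound.

(c) Take $w=z+\ell\in W_j$ and $A\in\mathrm{Cl}(V_j)$. By (2), $\gamma(\ell)\psi_{j-1}=0$, and $\gamma(w)$ passes through $R_{>j}$ up to a sign. Therefore
$$\gamma(w)R_{>j}A\psi_{j-1}=\pm R_{>j}\big(\gamma(w)A-\alpha(A)\gamma(\ell)\big)\psi_{j-1}=\pm R_{>j}\big(c(\pi_jw)A\big)\psi_{j-1}.$$
In the last step, the common component of $w$ and $\ell$ perpendicular to $V_j$ cancels by (2). The sign is the parity of $R_{>j}$. Iterating proves (c) and the first claim of (d).

(d) Put $A=\pi_j(r)R_j$. Then $\|r\psi\|\le\|A\|=O(\|A\|_2)$. If $A\ne0$, part (a) gives $r'\in\mathrm{Cl}(W_j)$ with $\pi_j(r')A=R_j$ and $\|r'\|\le\mathfrak p/\|A\|_2$. Since $r'r\psi=\psi$, we get $\|r\psi\|\ge\|A\|_2/\mathfrak p$. ∎

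### 3.3 A Product Functional

Define $e_j\in\mathrm{Cl}(W_j)$ by
$$\pi_j(e_j)A=\frac{\beta(R_j,A)}{\beta(R_j,R_j)}\,R_j .$$
This is an even idempotent of norm at most $\mathfrak p$, and $e_j\psi=\psi$ by (5). It commutes with $\mathrm{Cl}(W_i)$ for $i\ne j$. By (4), reversal corresponds under $\pi_j$ to taking the $\beta$-adjoint. Since $\beta$ is symmetric, $e_j^{\mathrm{rev}}=e_j$.

For $r\in\mathrm{Cl}(W_j)$ we have $e_jre_j=\omega_j(r)e_j$, where
$$\omega_j(r)=\frac{\beta(R_j,\pi_j(r)R_j)}{\beta(R_j,R_j)}=\mathrm{tr}\big(\pi_j(r)\pi_j(e_j)\big). \tag{7}$$
This vanishes for odd $r$.

Write $e_S=\prod_{j\in S}e_j$ and $W_S=\bigoplus_{j\in S}W_j$. The equation $e_{[t]}re_{[t]}=\omega(r)e_{[t]}$ defines a linear functional $\omega$ on $\mathrm{Cl}(\mathbb W)$. It satisfies
$$\omega(r_1\cdots r_t)=\prod_j\omega_j(r_j)\ \ \text{for }r_j\in\mathrm{Cl}(W_j),\qquad\omega(r^{\mathrm{rev}})=\omega(r).$$

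The norm of $e_{[t]}$ may be exponential in $t$. The next lemma shows that $\omega$ is nevertheless polynomially bounded in low degree. Let $\mathcal C$ be the span of all products of at most $8k$ operators $\gamma(w)$ with $w\in\mathbb W$. It contains $\mathrm{Cl}(W_S)$ whenever $|S|\le4$.

**Lemma 3.5.** *(a) For $r\in\mathcal C$, we have $|\omega(r)|\le\mathfrak p\|r\psi\|$.*

*(b) The alternating form $\Phi(w_1,\dots,w_4)=\omega(\gamma(w_1\wedge\dots\wedge w_4))$ satisfies*
$$\Phi(w_1,\dots,w_4)=\sum_j\frac{\Phi_{R_j}(\pi_jE_jw_1,\dots,\pi_jE_jw_4)}{\beta(R_j,R_j)}.$$

*Proof.* (a) Let $\mathcal N=\sum_j(1-e_j)$ and $F=\prod_{a=1}^{8k}(1-\mathcal N/a)$. Then $\|F\|\le\mathfrak p$.

Suppose $r\in\mathrm{Cl}(W_S)$ with $|S|\le8k$. The vector $r\psi$ is fixed by every $e_j$ with $j\notin S$. On the space of such vectors, $\mathcal N$ is a sum of at most $8k$ commuting idempotents, so $F$ acts as $e_S$. Hence
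$$Fr\psi=e_Sre_S\psi=\omega(r)\psi .$$
Every element of $\mathcal C$ is a sum of such $r$, so this identity holds on all of $\mathcal C$. Taking norms proves the claim.

(b) Choose a basis of mutually perpendicular vectors, each lying in a block. On four distinct basis vectors, $\Phi$ is $\omega$ of their product, which factors over the blocks up to sign. A block containing one or three of the vectors contributes zero by parity. A block containing two contributes zero because reversal negates their product. Only quadruples within a single block remain. ∎

### 3.4 The Gap and the Choice of Normal Form

Define the *gap* of $\psi$ to be $\Delta(\psi)=1-\lambda_{m-kt+1}$. It depends only on the state and on $kt$.

**Lemma 3.6.** *(a) Every normal form, regular or not, satisfies $\Delta(\psi)\le8ts^2$.*

*(b) An even normal form with $s>0$ and $\mu$-regular gates satisfies $\Delta(\psi)\ge1/\mathfrak p$.*

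*Proof.* (a) For $\ell\in L$, moving $\gamma(\ell)$ through the gates gives
$$\|\gamma(\ell)\psi\|\le\sum_j2\|\gamma(P_j\ell)\|\le\sqrt{8t}\,|T\ell|.$$
There is a subspace of $L$ of dimension $m-kt+1$ on which $|T\ell|\le s|\ell|$. The claim follows from the min-max principle for $\Sigma$.

(b) The matrix $\Sigma$ equals $0$ on $L_0$ and $2$ on $\bar L_0$, so it suffices to bound it below on $\mathbb W$. For $w\in\mathbb W$, we have $e_j\gamma(E_jw)\psi=0$, because $\omega_j$ vanishes on odd elements. Also $e_j$ fixes $\gamma(E_iw)\psi$ for $i\ne j$. Thus
$$(1-e_j)\gamma(w)\psi=\gamma(E_jw)\psi .$$
Lemmas 3.4(d) and 3.2(b) now give $|E_jw|\le\mathfrak p\|\gamma(w)\psi\|$. Sum over $j$. ∎

If the gap is positive, every normal form with $t$ gates is therefore well conditioned. All of them have $L_0=\ker\Sigma$, and so they share the same $\mathbb W$.

Define the *real form* of a block by $W_j^{\mathbb R}=\pi_j^{-1}(V_j\oplus V_j)$. The bilinear form is real on it, with signature $(k,k)$. A subspace is *null* if the form vanishes on it.

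**Lemma 3.7.** *Suppose $\Delta(\psi)>0$. For each $j$ in a set $J$, let $D_j$ be any $k$-dimensional null subspace of $W_j^{\mathbb R}$. Then $\psi$ has a normal form with $\mu$-regular gates, the same blocks and the same real forms, in which $W_j\cap L=D_j^{\mathbb C}$ for all $j\in J$.*

*Proof.* The space $W_j\cap L$ consists of the vectors with $z=0$, so it is the preimage of the diagonal under $\pi_j$. We adjust one index $l$ at a time.

The space $\pi_lD_l$ is maximal null for the split form, so it is the graph of an orthogonal map $Q$ of $V_l$. Extend $Q$ by the identity, and take a Gaussian $H\in\mathrm{Cl}(V_l)$ with $Q_H=Q$. Make the replacements
$$R_l\to R_lH^\dagger,\qquad R_i\to HR_iH^\dagger\ \ (i<l),\qquad\phi\to H\phi .$$
The state is unchanged, and the gates remain regular by Lemma 3.2(a). The space $L$ becomes $QL$, and $V_i$ becomes $QV_i$ for $i<l$. Take $w=z+\ell\in W_j$ with $\pi_jw=(x,y)$.

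- If $j>l$, then $Q\ell=\ell$. The same decomposition is valid in the new form, and the coordinates are unchanged.
- If $j<l$, then $w=Qw=Qz+Q\ell$ is a valid decomposition, with coordinates $(Qx,Qy)$.
- If $j=l$, then $w=(w-Q\ell)+Q\ell$ is a valid decomposition, with coordinates $(Qx,y)$.

In each case $w$ belongs to the new block, so the blocks agree by dimension. The real forms agree by the formulas for the coordinates. The preimage of the diagonal is unchanged for $j\ne l$, and becomes $D_l^{\mathbb C}$ for $j=l$. ∎

For a Choi state, this procedure keeps the supports in the output half and keeps $\phi$ the Choi state of a Gaussian unitary.

## 4 Learning Algorithm

For output states we need one more condition. Define the marginal $\rho_j\in\mathrm{Cl}(V_j)$ entering gate $j$ by $\langle\psi_{j-1},A\psi_{j-1}\rangle=\tau(\rho_jA)$. It is even and positive, and $\tau(\rho_j)=1$. For such an operator $\rho$, consider the real-linear map
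$$N_\rho(x)=\gamma(x)\rho+\rho\,\gamma(\bar x),\qquad x\in V_j^{\mathbb C}.$$
Call $\rho$ *$\mu$-active* if $\|N_\rho(x)\|_2\ge\mu|x|$ for all $x$.

A Gaussian marginal is never active. Indeed, it has the form $\prod_a(1+i\nu_a\gamma(v_{2a-1})\gamma(v_{2a}))$, and then $N_\rho(\nu_1v_1-iv_2)=0$. In particular $\rho_1$ is not active, so the first gate is handled separately.

> **Algorithm 1: Learning doped circuits**
>
> **Input:** Copies of $\psi$, and parameters $t,\Delta,\mu,\varepsilon,\delta$.
>
> **Promise:** $U$ is a $t$-doped circuit with $\mu$-regular gates, and $\Delta(\psi)\ge\Delta$. Either **(U)** $\psi$ is the Choi state of $U$, or **(S)** $\psi=U|0^n\rangle$ and $\rho_2,\dots,\rho_t$ are $\mu$-active.
>
> **Output:** A $t$-doped circuit.
>
> 1. Estimate all Majorana correlators of order at most $16k$ to error $\eta$.
> 2. Compute $L_0=\ker\Sigma$ and $\mathbb W$.
> 3. Compute $\omega$ by a convex quadratic program.
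> 4. Split $\Phi$ to obtain the blocks $W_j$.
> 5. Compute $W_j^{\mathbb R}$ for $j\in J$, where $J=[t]$ in case (U) and $J=[t]\setminus\{1\}$ in case (S).
> 6. Choose null subspaces $D_j$. Compute the corresponding supports and gates, and sort them.
> 7. In case (U), read off the Gaussian factor. In case (S), undo the recovered gates and learn the remaining one-gate state.

**Theorem 4.1.** *With probability at least $1-\delta$, Algorithm 1 returns a circuit that approximates $U$ to diamond distance $\varepsilon$ in case (U), or prepares $\psi$ to trace distance $\varepsilon$ in case (S). It runs in time $\mathrm{poly}(n,1/\Delta,1/\mu,1/\varepsilon,\log(1/\delta))$.*

By Lemma 3.6(a), we may take $\mathfrak p=\mathrm{poly}(n,1/\Delta,1/\mu)$ for all the normal forms below. By Fact 2.1, $L_0$ and a real orthonormal basis of $\mathbb W$ are recoverable, and so are the correlators in that basis. The next three lemmas justify steps 3–5.

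**Lemma 4.2.** *One can compute a functional $\hat\omega$ on $\mathcal C$, of norm at most $\mathfrak p$, with the following property. For every normal form with $t$ $\mu$-regular gates, every $|S|\le4$ and every $r\in\mathrm{Cl}(W_S)$,*
$$|\hat\omega(r)-\omega(r)|\le\mathfrak p\eta^{\Omega(1)}\|r\|.$$
*In particular, $\Phi$ is recoverable.*

*Proof.* The Hermitian form $r\mapsto\|r\psi\|^2$ on $\mathcal C$ is recoverable. Adding a small multiple of the identity to its estimate gives a positive definite form $q$ with
$$\|r\psi\|^2\le q(r)\le\|r\psi\|^2+\mathfrak p\eta^{\Omega(1)}\|r\|_2^2 .$$
Among the functionals with $\hat\omega(1)=1$ and $\hat\omega(r^{\mathrm{rev}})=\hat\omega(r)$, choose the one that minimizes $\sup_r|\hat\omega(r)|^2/q(r)$. This is a linearly constrained least-squares problem of polynomial size.

The functional $\omega$ is feasible, so the minimum is at most $\mathfrak p$ by Lemma 3.5(a). It follows that $|\hat\omega(r)|\le\mathfrak p\eta^{\Omega(1)}\|r\|$ whenever $r\psi=0$ or $r^{\mathrm{rev}}\psi=0$. For $r\in\mathrm{Cl}(W_S)$, write
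$$r-\omega(r)=r(1-e_S)+(1-e_S)re_S-\omega(r)(1-e_S).$$
All three terms lie in $\mathcal C$ and have norm at most $\mathfrak p\|r\|$. The first and third annihilate $\psi$, and so does the reversal of the second. Applying $\hat\omega$ proves the estimate.

To obtain $\Phi$, expand each of its four arguments as $\sum_jE_jw$ and apply the estimate to the $t^4$ terms. ∎

**Lemma 4.3.** *With probability at least $1-\delta/3$, the projectors $E_j$ are recoverable up to relabeling.*

*Proof.* For $Z\in\mathrm{End}(\mathbb W)$ define the tensor
$$\mathcal L(Z)(w_1,w_2,w_3,w_4)=\Phi(Zw_1,w_2,w_3,w_4)+\Phi(Zw_2,w_1,w_3,w_4).$$
By Lemma 3.5(b), $\mathcal L(E_j)=0$. We claim that every $Z$ is within $\mathfrak p\|\mathcal L(Z)\|$ of the span of the $E_j$.

Use the coordinates $w\mapsto(\pi_jE_jw)_j$. They change norms by at most a factor $\mathfrak p$ and make the blocks Hermitian-orthogonal. Let $w_3,w_4$ range over $W_j$. By regularity, for all unit $w_1,w_2$,
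$$|E_jZw_1\wedge E_jw_2+E_jZw_2\wedge E_jw_1|\le\zeta,\qquad\zeta=\mathfrak p\|\mathcal L(Z)\|.$$
For $w_1\in W_i$ with $i\ne j$, choose $w_2\in W_j$ Hermitian-orthogonal to $E_jZw_1$. This gives $\|E_jZE_i\|\le\zeta$.

Taking $w_1=w_2=w\in W_j$ gives $|E_jZw\wedge w|\le\zeta$. Apply this to basis vectors and to normalized sums of two basis vectors. It shows that $E_jZE_j$ is within $O(\zeta)$ of a multiple of $E_j$, which proves the claim.

Thus $\ker\mathcal L$ is the span of the $E_j$, and it is recoverable. Project a standard complex Gaussian matrix onto it to get $Z=\sum_j\xi_jE_j$. Each difference $\xi_i-\xi_j$ is Gaussian with variance at least $\|E_i\|_F^{-2}$. So with probability at least $1/2$, the Gaussian matrix has norm at most $\mathfrak p$ and the $\xi_j$ are $1/\mathfrak p$-separated.

We have $(\xi-Z)^{-1}=\sum_jE_j/(\xi-\xi_j)$. Hence the eigenvalues of the estimate of $Z$ lie within $\mathfrak p\eta^{\Omega(1)}$ of the $\xi_j$. Separation can therefore be checked, and $O(\log(1/\delta))$ draws suffice. The same formula bounds the resolvent by $\mathfrak p$ on circles separating the clusters. By the contour integral formula, the spectral projectors of the clusters approximate the $E_j$. ∎

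**Lemma 4.4.** *The blocks with $j\in J$ can be identified, and their real forms are recoverable.*

*Proof.* We work in the even normal form obtained from (1).

*Case (U).* Consider the antilinear involution $(a,b)^*=(-\bar a,\bar b)$ of $\mathbb C^{2n}\oplus\mathbb C^{2n}$. It preserves $L$ by (3), commutes with every $P_j$, and is ordinary conjugation on $V_j^{\mathbb C}$. It therefore preserves $L_0$, $\mathbb W$ and $W_j$, and $\pi_j(w^*)=\overline{\pi_jw}$. So $W_j^{\mathbb R}$ is its fixed space in $W_j$.

*Case (S).* We first find the vectors that act self-adjointly on $\mathrm{Cl}(W_j)\psi$. For $w\in W_j$, let $\mathcal D_j(w)$ be the sesquilinear form
$$(r,r')\mapsto\langle r\psi,\gamma(w)r'\psi\rangle-\langle\gamma(w)r\psi,r'\psi\rangle\qquad\text{on }\mathrm{Cl}(W_j).$$
The real-linear map $\mathcal D_j$ is recoverable. Put $(x,y)=\pi_jw$, $A=\pi_j(r)R_j$ and $A'=\pi_j(r')R_j$. By (5), $\langle r\psi,r'\psi\rangle=\tau(A^\dagger A'\rho_j)$. Using cyclicity and $\tau\circ\alpha=\tau$, we obtain
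$$\mathcal D_j(w)(r,r')=\tau\Big(A^\dagger\big[\gamma(y-\bar y)A'\rho_j-\Gamma A'\Gamma N_{\rho_j}(x)\big]\Big).$$

The two linear maps of $A'$ in brackets are Hilbert–Schmidt orthogonal, because their left factors $\gamma(y-\bar y)$ and $\Gamma$ are. The map $r\mapsto A$ and a right inverse of it have norm at most $\mathfrak p$. Hence $\|\mathcal D_j(w)\|$ is within a factor $\mathfrak p$ of
$$|\mathrm{Im}\,y|+\|N_{\rho_j}(x)\|_2 .$$
For $j\ge2$, the kernel is therefore $X_j=\pi_j^{-1}(0\oplus V_j)$, and the nonzero singular values are at least $1/\mathfrak p$. For $j=1$, the kernel has real dimension greater than $k$. This identifies the first block and recovers $X_j$ for the others.

By Fact 2.1(b), choose a basis $f_1,\dots,f_k$ of $X_j$ with $f_a\cdot f_b=\delta_{ab}$. Let $\mathcal H_j$ be the real span of the operators $i^{\binom{|S|}2}\prod_{a\in S}\gamma(f_a)$. Under $\pi_j$, its elements are exactly the left multiplications by Hermitian elements of $\mathrm{Cl}(V_j)$.

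Consider the recoverable real quadratic form $\|(\gamma(w)-p)\psi\|^2$ on pairs $(w,p)\in W_j\times\mathcal H_j$. Let $p$ correspond to the Hermitian operator $B$. Write $\pi_jw=(x,y)+iu$, now with $x,y,u$ real. By Lemma 3.4(d), and by separating Hermitian and anti-Hermitian parts, the quadratic form is within a factor $\mathfrak p$ of
$$\|\gamma(y)-R_j\gamma(x)R_j^\dagger-B\|_2^2+\|c(u)R_j\|_2^2 .$$
By Lemma 3.2(b), its kernel is given by $u=0$ and $B=\gamma(y)-R_j\gamma(x)R_j^\dagger$, and its nonzero eigenvalues are at least $1/\mathfrak p$. This kernel is the graph of a map of norm at most $\mathfrak p$ defined on $W_j^{\mathbb R}$. Projecting it to the first component recovers $W_j^{\mathbb R}$. ∎

*Proof of Theorem 4.1.* For $j\in J$, use Fact 2.1(b) to choose a basis $f_1,\dots,f_{2k}$ of $W_j^{\mathbb R}$ with Gram matrix $\mathrm{diag}(I_k,-I_k)$. The vectors $f_a+f_{k+a}$ span a recoverable null subspace $D_j$. From now on we use the normal form that Lemma 3.7 assigns to these subspaces.

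*Supports.* Since $W_j\cap L$ consists of the vectors of $L_1$ perpendicular to all $V_i$ with $i\ne j$, we have
$$L_J:=\bigoplus_{j\in J}D_j^{\mathbb C}=\{\ell\in L_1:\ell\perp V_i\text{ for }i\notin J\}.$$
The sum is well conditioned because $\|E_j\|\le\mathfrak p$. So the Hermitian projector $\Pi$ onto $L_J$ is recoverable.

Take $w=z+\ell\in W_j^{\mathbb R}$ with $j\in J$. Then $z$ is real, and $\ell\in L_J$ by (6). As $\bar\ell$ is Hermitian-orthogonal to $L$,
$$\ell=\Pi(w-\bar w),\qquad z=w-\ell .$$
In the coordinates $\pi_j$, the map $w\mapsto z$ is $(x,y)\mapsto y-x$. Its range is $V_j$ and its nonzero singular values are at least $1/\mathfrak p$. Hence $V_j$, an orthonormal basis of it, and the map $\pi_j$ are all recoverable. In case (U) we choose the estimated basis within the output half.

*Gates.* By (7) and Lemma 4.2, the matrix $\pi_j(e_j)$ is recoverable. It has rank one, norm at least $1$ and range $\mathbb CR_j$. Take the leading left singular vector of its estimate, keep the dominant parity component, and take the polar factor. The result is a homogeneous unitary on the estimated support. It approximates $R_j$ in operator norm up to a phase, since $k$ is constant.

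*Order.* For distinct $i,j\in J$, define $C_{ij}:V_j\to V_i$ by $C_{ij}y=P_i\ell$, where $\pi_j^{-1}(0,y)=y+\ell$. This map is recoverable. By (6),
$$C_{ij}=0\quad(i<j),\qquad C_{ij}=-P_i|_{V_j}\quad(i>j).$$
Let $\zeta=\mathfrak p\eta^{\Omega(1)}$ be the bound on its estimation error. Require $j$ to precede $i$ whenever the estimate of $C_{ij}$ has norm greater than $\zeta$. The true order satisfies these constraints, so a topological sort exists.

Any pair that our sort inverts has $\|P_iP_j\|\le2\zeta$. Then $V_j$ is $O(\zeta)$-close to a space perpendicular to $V_i$, so $R_iR_j$ is within $O(\zeta)$ of $\pm R_jR_i$. The two orders differ by at most $t^2$ adjacent swaps of inverted pairs. The sorted product of the estimated gates is therefore within $\mathfrak p\eta^{\Omega(1)}$ of the true product in operator norm, up to a phase.

*The remaining factor.* In case (U), $L=L_0\oplus L_J$ is recoverable. By (3), the lower left block of its Hermitian projector is $-iQ_G/2$, where $U=R_t\cdots R_1G$. We thus recover $G$. This approximates $U$ in operator norm up to a phase, and hence in diamond distance.

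In case (S), the space $L_0\oplus L_J\subseteq L$ is recoverable, has dimension $n-k$, and is perpendicular to $V_1$. Choose a Gaussian $G$ whose matrix carries the annihilators of the last $n-k$ modes to this space. Then $G^\dagger\psi_1=\chi\otimes|0^{n-k}\rangle$, where $\chi$ is a $k$-mode state with a one-gate normal form. Apply the estimate of $G^\dagger R_{>1}^\dagger$ to fresh copies of $\psi$, and perform tomography on the first $k$ modes. One-gate circuits on $k$ modes have a net of size $\mathrm{poly}(1/\varepsilon)$. Exhaustive search therefore finds one that prepares $\chi$ to error $\varepsilon/2$.

An odd gate is an even gate times some $\gamma(v)$, which can be moved into the Gaussian part. The output is thus a circuit of the form (1).

We have composed a constant number of recoverable steps, so $\eta=(\varepsilon/\mathfrak p)^{O(1)}$ suffices. Each of the $m^{O(1)}$ correlators is, up to a phase, the mean of a $\pm1$ observable. Hoeffding's inequality gives the stated running time and success probability. ∎

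*Proof of Theorem 1.3.* Suppose that gate $j$ has strength $\nu$. Since $\Gamma$ is Gaussian, this gate is within $O(\nu)$ of a Gaussian unitary. Replacing it changes $M$ by $O(\nu)$ in operator norm. The new circuit has $t-1$ gates, so at most $4(t-1)$ of its singular values differ from $1$. Hence $\nu=\Omega(\Delta)$. By Lemma 3.2, all gates are $\Omega(\Delta^2)$-regular, and Theorem 4.1 applies. ∎

## 5 Smoothed Analysis

We now show that smooth circuits satisfy the promise of Algorithm 1. In this section $\mathfrak q$ denotes a bound $\mathrm{poly}(n,1/\sigma,1/\delta)$.

Smoothness lets us add an auxiliary perturbation of our choice. If $X$ is $\sigma$-smooth and $g$ is an independent random group element, then for every measurable set $\mathcal B$,
$$\Pr[X\in\mathcal B]\le\sup_x\Pr_g[gx\in\mathcal B]+\mathbb E\,\mathrm d(g,I)/\sigma . \tag{8}$$
Taking $g$ uniform on smaller and smaller balls shows that Haar-null sets have probability zero. Inverses and fixed translates of smooth elements are smooth.

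### 5.1 Independence

**Lemma 5.1.** *Let $S\subseteq\mathbb C^{2n}$ and $Y\subseteq\mathbb R^{2n}$ be subspaces whose dimensions sum to at most $2n$. Let $Q\in\mathrm{SO}(2n)$ be $\sigma$-smooth. With probability at least $1-\delta$, there is a projector of norm at most $\mathfrak q$ that has range $QY^{\mathbb C}$ and vanishes on $S$.*

*Proof.* Identify $Y$ with a real matrix whose columns form an orthonormal basis. Choose a complex matrix $Z$ of the same shape and full rank, with $S\subseteq\ker Z^T$. Put $f(Q)=\det(Z^TQY)$.

The polynomial $Y'\mapsto\det(Z^TY')$ is nonzero at $\bar Z$. It is therefore nonzero at some real matrix, and hence at one with orthonormal columns. So $f$ does not vanish identically, and almost surely we can define the projector
$$\Pi=QY(Z^TQY)^{-1}Z^T .$$
Let $P$ be the real orthogonal projector onto $QY$. Then $P\Pi=\Pi$ and $P\Pi^T=P$, so $\|\Pi\|\le1+\|\Pi-\Pi^T\|$.

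Let $X$ generate rotations in the coordinate plane $(a,b)$, and set $F(u)=f(e^{uX}Q)$. The eigenvalues of $e^{uX}$ are $e^{\pm iu}$ and $1$. By the Cauchy–Binet formula, $F(u)=e^{-iu}p(e^{iu})$ for a polynomial $p$ of degree at most two. By Jacobi's formula, with $\Pi$ evaluated at $e^{uX}Q$,
$$|\Pi_{ab}-\Pi_{ba}|=|\mathrm{tr}(X\Pi)|=|F'(u)/F(u)| .$$
This exceeds $1+2/\lambda$ only when $e^{iu}$ is within $\lambda$ of a root of $p$. Such angles have measure $O(\lambda)$.

Apply (8) with $g=e^{uX}$ and $u$ uniform on $[0,\sqrt{\lambda\sigma}]$. It shows that $|\Pi_{ab}-\Pi_{ba}|>1+2/\lambda$ with probability $O(\sqrt{\lambda/\sigma})$. A union bound over $a,b$ finishes the proof. ∎

**Lemma 5.2.** *In either case of Theorem 1.1, the normal form obtained from (1) has $s\ge1/\mathfrak q$ with probability at least $1-\delta$.*

*Proof.* First consider the output state. Fix $0\le i<t$, condition on all layers except $Q_i$, and apply $(Q_t\cdots Q_i)^{-1}$ to every subspace. The space $L+\sum_{j\le i}V_j^{\mathbb C}$ becomes a fixed space $S$. The space $\sum_{j>i}V_j$ becomes $Q_i^{-1}Y$ for a fixed real $Y$. Their dimensions sum to at most $n+kt\le2n$.

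By Lemma 5.1 and a union bound, there are projectors $\Pi_0,\dots,\Pi_{t-1}$ of norm at most $\mathfrak q$ such that
$$\Pi_i\Big(\ell+\sum_jz_j\Big)=\sum_{j>i}z_j .$$
Set $\Pi_t=0$. Then $\Pi_{j-1}-\Pi_j$ extracts $z_j$, which gives $s\ge1/\mathfrak q$.

For the Choi state, apply the same argument in $\mathbb C^{2n}$ with $L$ omitted, using $kt\le2n$. By (3), $|\ell+z|\ge|z|/\sqrt2$ for every $\ell\in L$ and every $z$ in the output half. The bound on $s$ follows. ∎

### 5.2 Regularity and Activity

Let $h(\rho)$ be the Gram determinant of the real-linear map $N_\rho$. It is a nonnegative polynomial of constant degree in the coefficients of $\rho$. Marginals on $\kappa$ modes have bounded norm, so $\rho$ is $\Omega(\sqrt{h(\rho)})$-active.

For a gate $K$, define a test marginal $\rho^K$ as follows. Substitute $\gamma_1,\gamma_3,\dots,\gamma_{2k-1}$ for the $k$ Majorana operators of $K$. Apply the result to $|0^k\rangle$, and keep the first $\kappa$ modes. Call $K$ *$\mu$-good* if it is $\mu$-regular and $h(\rho^K)\ge\mu$.

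**Lemma 5.3.** *The gate $e^{i\theta\Gamma}$ is $\Omega(|\sin2\theta|^{O(1)})$-good. A $\sigma$-smooth gate is $1/\mathfrak q$-good with probability at least $1-\delta$.*

*Proof.* For $K=e^{i\theta\Gamma}$, the test state is $\cos\theta|0^k\rangle\pm i\sin\theta|1^k\rangle$. Thus
$$\rho^K=2^\kappa\big(\cos^2\theta\,|0^\kappa\rangle\langle0^\kappa|+\sin^2\theta\,|1^\kappa\rangle\langle1^\kappa|\big).$$
This is supported on states of even parity, so the two terms of $N_{\rho^K}(x)$ are orthogonal. Also $\|\gamma(x)|0^\kappa\rangle\|^2+\|\gamma(x)|1^\kappa\rangle\|^2=2|x|^2$. Hence $\rho^K$ is $\Omega(\sin^22\theta)$-active. Together with Lemma 3.2(c), this proves the first claim.

It follows that the polynomial
$$F(K)=|\beta(K,K)\det\Phi_K|^2\,h(\rho^K)$$
is not identically zero on the group of gates, which is compact, connected and of constant dimension. Every gate is $\Omega(F(K))$-good.

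Apply (8) with $g$ uniform on a ball of radius $r$. Its density is $r^{-O(1)}$, so Fact 2.2(b) gives
$$\Pr[F(K)\le\lambda]\le O\big(r^{-O(1)}\lambda^{b}\big)+r/\sigma .$$
Take $r=\sigma\delta/2$ and a sufficiently small $\lambda=1/\mathfrak q$. ∎

**Lemma 5.4.** *Suppose that $kt\le n$, the gates are fixed and $1/\mathfrak q$-good, and the layers are independent and $\sigma$-smooth. With probability at least $1-\delta$, the marginals $\rho_2,\dots,\rho_t$ are $1/\mathfrak q$-active.*

*Proof.* Fix $j\ge2$, and condition on all layers except $Q_{j-2}$ and $Q_{j-1}$. Let $\chi$ be the state entering $G_{j-2}$. Its annihilator space has dimension at least $n-k(j-2)\ge k$. So $\chi$ has $k$ empty modes in a suitable Majorana basis.

Let $Y_1$ and $Y_2$ be the frames formed by the first $k$ columns of $Q_{j-2}^{-1}$ and of $Q_{j-2}^{-1}Q_{j-1}^{-1}$. Up to a change of coordinates, $\rho_j$ is obtained by applying $K_{j-1}$ along $Y_1$ to $\chi$ and taking the marginal along $Y_2$. Thus $h(\rho_j)$ is a polynomial of constant degree in $Y_1,Y_2$. For one pair of frames within the empty modes, its value is $h(\rho^{K_{j-1}})\ge1/\mathfrak q$.

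We use (8) to multiply each of $Q_{j-2}^{-1}$ and $Q_{j-1}^{-1}$ on the left by a product of $k$ reflections $I-2u_au_a^T/|u_a|^2$. Take $u_a=v+r\xi_a$, where $v$ is a fixed unit vector and the $\xi_a$ are independent standard Gaussian vectors. Since $k$ is even, both products are near the identity. The cost in (8) is $O(r\sqrt n/\sigma)$. Choose $r=1/\mathfrak q$ so that this cost, and the probability that some $|u_a|>2$, are each at most $\delta/(3t)$.

Now fix the unperturbed layers. For a suitable constant $d$,
$$p(\xi)=h(\rho_j)\prod_a|u_a|^{2d}$$
is a polynomial of constant degree. Any orthonormal $k$-frame can be carried to any other by exactly $k$ reflections. To see this, match the vectors one at a time. When a vector already matches, reflect in a direction perpendicular to all matched vectors.

Some choice of unit vectors $u_a$ therefore produces the favorable pair of frames. So $p\ge1/\mathfrak q$ at a point with $|\xi|=O(1/r)$. Expanding in Hermite polynomials bounds the value at such a point by $(n/r)^{O(1)}\|p\|_{L^2}$. Hence $\|p\|_{L^2}\ge1/\mathfrak q$.

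By Fact 2.2(a), $p(\xi)\ge1/\mathfrak q$ except with probability $\delta/(3t)$. Altogether, $h(\rho_j)\ge1/\mathfrak q$ except with probability $\delta/t$. Take a union bound over $j$. ∎

### 5.3 Proofs of the Main Results

*Proof of Theorem 1.1.* If the gates are fixed two-mode gates, absorb their Gaussian factors into the layers, which remain smooth. In either model, Lemma 5.3 shows that all gates are $1/\mathfrak q$-good with high probability.

Lemmas 5.2 and 3.6(b) then give $\Delta(\psi)\ge1/\mathfrak q$. For output states, Lemma 5.4 gives activity. After rescaling the failure probabilities, the promise of Algorithm 1 holds with probability at least $1-\delta/2$, with $\Delta,\mu\ge1/\mathfrak q$. Apply Theorem 4.1. ∎

*Proof of Proposition 1.2.* Write a given qubit circuit $C$ using $X$-rotations, $Z$-rotations and $t$ controlled-$Z$ gates. Represent qubit $j$ by modes $2j-1$ and $2j$, with logical operators $X_{2j-1}X_{2j}$ and $Z_{2j-1}$. Both are quadratic in Majorana operators, and a logical controlled-$Z$ is a two-mode gate. After adding idle modes, we obtain a $t$-doped circuit $U$ with $t\le n/4$. Up to a fixed layer of CNOT gates on each side, it equals $C\otimes I$.

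Perturb each layer uniformly in a ball of radius $\sigma\dim\mathrm{SO}(2n)$. The result is $\sigma$-smooth and lies within diamond distance $\mathrm{poly}(n)\sigma$ of $U$. The assumed learner makes at most $\mathrm{poly}(n)\sigma^{-a}$ queries. If we give it $U$ itself, its output distribution changes by at most $\mathrm{poly}(n)\sigma^{1-a}$. For $\sigma=n^{-b}$ with a large constant $b$, this is $o(1)$. The learner then learns $U$, and hence $C$, in polynomial time. ∎

## References

[AAM26] E. Amidi, A. Asadian, A. H. Moosavian. Copy-optimal and fast learning of structured fermionic states under general quadratic evolution. arXiv:2610.08723.

[ABN24] A. Anshu, N. Breuckmann, Q. Nguyen. Circuit-to-Hamiltonian from tensor networks and fault tolerance. STOC 2024.

[AJEB26] G. Aguilar, S. Jerbi, J. Eisert, L. Bittel. Efficient learning of Clifford disentanglers and typical $t$-doped unitaries with exponentially more $T$ gates. arXiv:2609.27565.

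[AMG25] S. Austin, M. Morales, A. Gorshkov. Efficiently learning fermionic unitaries with few non-Gaussian gates. arXiv:2504.15356.

[Bra05] S. Bravyi. Lagrangian representation for fermionic linear optics. Quantum Inf. Comput. 5, 2005.

[BST+26] F. Ballar Trigueros, Z.-H. Sun, X. Turkeshi, P. Sierant, P. S. Tarabunga. Unitary designs from doped matchgate circuits. arXiv:2606.23800.

[Che54] C. Chevalley. *The Algebraic Theory of Spinors*. Columbia University Press, 1954.

[CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 2001.

[GL25] S. Grewal, D. Liang. Efficient learning of structured quantum circuits via Pauli dimensionality and sparsity. arXiv:2510.00168.

[Har75] D. K. Harrison. A Grothendieck ring of higher degree forms. J. Algebra 35, 1975.

[HSO26] J. Heo, M. Shin, C. Oh. Efficient learning of fermionic magic states under free-fermion evolution. arXiv:2609.39372.

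[Iye25] V. Iyer. Mildly-interacting fermionic unitaries are efficiently learnable. arXiv:2504.11318.

[JM08] R. Jozsa, A. Miyake. Matchgates and classical simulation of quantum circuits. Proc. R. Soc. A 464, 2008.

[Kay12] N. Kayal. Affine projections of polynomials. STOC 2012.

[MH25] A. A. Mele, Y. Herasymenko. Efficient learning of quantum states prepared with few fermionic non-Gaussian gates. PRX Quantum 6, 010319, 2025.

[ODMZ22] M. Oszmaniec, N. Dangniam, M. Morales, Z. Zimborás. Fermion sampling: a robust quantum computational advantage scheme using fermionic linear optics and magic input states. PRX Quantum 3, 020328, 2022.

[QR19] X.-L. Qi, D. Ranard. Determining a local Hamiltonian from a single eigenstate. Quantum 3, 159, 2019.

[SS90] G. W. Stewart, J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

[ST04] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51, 2004.

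[ZLK+24] H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang, M. Caro. Learning quantum states and unitaries of bounded gate complexity. PRX Quantum 5, 2024. arXiv:2310.19882.
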